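\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\vect}[1]{\boldsymbol{#1}}

\title{Identifying the unbranched chain model from time-to-event data: a short-time approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the unbranched chain model, a Markov chain moves along a line of $N$ hidden states before an event is observed. Radulescu, Grigoriev, Seiss, Douaihy, Lagha and Bertrand proved that its $2N-1$ rates are rational functions, computable by recursion, of the amplitudes and exponents of the waiting time distribution. We give a proof of a few lines. It uses the backward Kolmogorov equation and the fact that a state at distance $m$ from the event needs $m$ jumps to reach it. Eigenvectors, orthogonal polynomials, Laplace transforms and continued fractions are not needed. The proof covers all non-zero complex rates. Read backwards, it also describes exactly the data that come from such a chain.

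\medskip
\noindent{\bf Keywords}: Markov chains, phase-type distribution, inverse problem, birth-death chain, backward equation.
\end{abstract}

\section{Introduction}

A gene promoter or an ion channel passes through several states, of which an experiment reveals only a few. If the dynamics is Markovian, the waiting time between two observed events has a phase-type distribution \cite{Neuts}, usually fitted by a sum of exponentials. The transition rates must then be recovered from the fitted parameters. This inverse problem arises in the study of transcriptional bursting \cite{RGS} and of single channel recordings \cite{Jackson,Deng}.

Radulescu et al.\ \cite{RGS} treat the problem algebraically. Their main theorem \cite[Section 4, Theorem 11]{RGS} states that, for an unbranched chain of any length, an algorithm expresses the rates as rational functions of the fitted parameters. They obtain the exit rate from Cramer's rule and the Jacobi--Trudi identities. The other rates come from two interlocking lemmas on the eigenvector matrix and the powers of the generator.

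The theorem can also be deduced from the inverse spectral theory of tridiagonal matrices, which goes back to Jacobi and Stieltjes \cite{Stieltjes}. That theory offers two methods, both reviewed in \cite[Section 1]{Simon}. The first symmetrizes the matrix and constructs the orthogonal polynomials of its spectral measure; for birth-death chains this framework is due to Karlin and McGregor \cite{KM}. The second expands a Laplace transform as a continued fraction \cite{MO,CS}, which can be done by the Euler--Viscovatov algorithm \cite{Sokal}. The second method gives the shortest earlier proof that we know.

Here we show that the rates can be read directly from the backward equation. This equation links the waiting time distributions from three neighbouring states. They vanish at $t=0$ to three different orders, so two of them determine two rates, and then the third distribution. Repeating this step along the chain is the whole proof.

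The ingredients have a history. The short-time behaviour of first passage times is well known \cite{LK,Lawley}. Removing one layer at a time is a standard idea in inverse scattering \cite{BK}, and so is the use of Taylor coefficients in identifiability \cite{Pohjanpalo}. Yamato and Yano \cite{YY} differentiate a hitting time density at $t=0$ to recover the initial law of a birth-death chain whose rates are known. Our recursion is a time-domain form of the linear recurrence behind the continued fraction. What we contribute is the direct proof, which does not pass through any of these theories.

Section~\ref{sec:direct} defines the model. Section~\ref{sec:inverse} proves the theorem and its converse, and Section~\ref{sec:example} works out an example. In Section~\ref{sec:compare} we compare the proof with the continued fraction method.

\section{The unbranched chain, direct problem}\label{sec:direct}

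\subsection{The model}

We consider the chain
$$
1 \underset{k_1^-}{\overset{k_1^+}{\rightleftarrows}} 2
\underset{k_2^-}{\overset{k_2^+}{\rightleftarrows}} \cdots
\underset{k_{N-1}^-}{\overset{k_{N-1}^+}{\rightleftarrows}} N
\xrightarrow{\;k_N^+\;} N+1 ,
$$
which starts in $N$ and is observed when it reaches the absorbing state $N+1$. The exit rate $k_N^+$ is called $k_N$ in \cite{RGS}. The generator $\vect{Q}$ is tridiagonal, with $Q_{n,n+1}=k_n^+$ for $1\le n\le N$ and $Q_{n+1,n}=k_n^-$ for $1\le n<N$. Its rows sum to zero and its last row vanishes. As in \cite{RGS}, we allow the vector $\vect{k}$ of the $2N-1$ rates to be complex.

Put
$$
H_n(t)=\big(e^{t\vect{Q}}\big)_{n,N+1},\qquad 1\le n\le N+1 .
$$
For positive rates, $H_n(t)$ is the probability that the event has occurred by time $t$ when the chain starts in $n$. We have $H_{N+1}=1$, and the rows of the identity $\frac{d}{dt}e^{t\vect{Q}}=\vect{Q}e^{t\vect{Q}}$ give the \emph{backward equation}
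\begin{equation}\label{backward}
H_n'=k_n^+(H_{n+1}-H_n)-k_{n-1}^-(H_n-H_{n-1}),\qquad 1\le n\le N,
\end{equation}
where the last term is absent for $n=1$.

\subsection{Parameters of the phase-type distribution}

The observed survival function is $S=1-H_N$. Let $\vect{\tilde Q}$ be the transpose of the upper left $N\times N$ block of $\vect{Q}$. The rows of $e^{t\vect{Q}}$ sum to one, so
\begin{equation}\label{Smatrix}
S(t)=(1,\dots,1)\,e^{t\vect{\tilde Q}}\,(0,\dots,0,1)^T .
\end{equation}

Let $\Omega\subset\CC^{2N-1}$ be the set of those $\vect{k}$ for which all rates are non-zero and the eigenvalues $\lambda_1,\dots,\lambda_N$ of $\vect{\tilde Q}$ are distinct. This is the domain considered in \cite{RGS}. It is Zariski open and dense, because the discriminant of $\vect{\tilde Q}$ is a non-zero polynomial in $\vect{k}$: for $k_n^-=0$ and $k_n^+=n$, the matrix is triangular with distinct diagonal entries. For $\vect{k}\in\Omega$, formula \eqref{Smatrix} takes the form
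\begin{equation}\label{survival}
S(t)=\sum_{i=1}^N A_i e^{\lambda_i t},\qquad A_N=1-A_1-\dots-A_{N-1}.
\end{equation}
We call $(\vect{A},\vect{\lambda})=(A_1,\dots,A_{N-1},\lambda_1,\dots,\lambda_N)$ the \emph{phase-type parameters} of $\vect{k}$. They are defined up to the numbering of the eigenvalues, and any numbering may be used below.

\section{Solution of the inverse problem}\label{sec:inverse}

\subsection{Recovering the rates}

In the two lemmas all rates are non-zero, and $m=N+1-n$ denotes the distance from the state $n$ to the observed state.

\begin{lemma}\label{order}
For $1\le n\le N+1$ we have $H_n^{(j)}(0)=0$ if $j<m$, and $H_n^{(m)}(0)=k_n^+\cdots k_N^+\neq0$, the empty product being $1$.
\end{lemma}

\begin{proof}
The number $H_n^{(j)}(0)=(\vect{Q}^j)_{n,N+1}$ is a sum of products of entries of $\vect{Q}$ along walks of $j$ steps from $n$ to $N+1$. Since $\vect{Q}$ is tridiagonal, a step raises the index by at most one. There is no such walk for $j<m$, and exactly one for $j=m$.
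\end{proof}

\begin{lemma}\label{step}
The functions $H_{n+1}$ and $H_n$ determine $k_n^+$ for $1\le n\le N$, and then $k_{n-1}^-$ and $H_{n-1}$ for $n\ge2$, by the formulas
\begin{align}
k_n^+&=H_n^{(m)}(0)\big/H_{n+1}^{(m-1)}(0), \label{plus}\\
k_{n-1}^-&=W_n^{(m)}(0)\big/H_n^{(m)}(0),
\quad\text{where } W_n=k_n^+(H_{n+1}-H_n)-H_n', \label{minus}\\
H_{n-1}&=H_n-W_n/k_{n-1}^- . \label{next}
\end{align}
All the denominators are non-zero.
\end{lemma}

\begin{proof}
Lemma~\ref{order} gives \eqref{plus} and the claim on the denominators. The backward equation says that $W_n=k_{n-1}^-(H_n-H_{n-1})$, which is \eqref{next}. Differentiating this identity $m$ times at $t=0$, where $H_{n-1}^{(m)}(0)=0$, gives \eqref{minus}.
\end{proof}

Iterating this step, we obtain the theorem of Radulescu et al.

\begin{theorem}\label{main}
For every $N$, an algorithm constructs rational functions $F_1^+,\dots,F_N^+$, $F_1^-,\dots,F_{N-1}^-$ with rational coefficients such that the following holds. For every $\vect{k}\in\Omega$, these functions are defined at the phase-type parameters of $\vect{k}$, and
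$$
k_n^{\pm}=F_n^{\pm}(A_1,\dots,A_{N-1},\lambda_1,\dots,\lambda_N).
$$
\end{theorem}

\begin{proof}
Start from $H_{N+1}=1$ and $H_N=1-\sum_i A_ie^{\lambda_it}$, and apply Lemma~\ref{step} for $n=N,\dots,1$. This returns all the rates.

Every function that occurs has the form $b_0+\sum_i b_ie^{\lambda_it}$ and is stored as $(b_0,\dots,b_N)$. Its derivative is $(0,\lambda_1b_1,\dots,\lambda_Nb_N)$, and its value at $t=0$ is $b_0+\dots+b_N$. Hence the procedure is a fixed sequence of arithmetic operations on $\vect{A},\vect{\lambda}$. Performed on indeterminates, it yields the functions $F_n^\pm$. By Lemma~\ref{step}, each successive divisor is non-zero at the parameters of every $\vect{k}\in\Omega$. In particular, it is not the zero rational function.
\end{proof}

\begin{remark}
\begin{enumerate}[label=(\roman*)]
\item If the powers $\lambda_i^m$ are updated from one step to the next, the algorithm takes $O(N^2)$ arithmetic operations.
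\item The lemmas do not use the eigenvalues. Thus $S$ determines the non-zero rates even when some eigenvalues coincide.
\item By \eqref{next}, $H_n$ is a combination of $1,S,S',\dots,S^{(m-1)}$. Therefore the algorithm uses only the symmetric polynomials $S_j=S^{(j)}(0)=\sum_iA_i\lambda_i^j$ with $1\le j\le 2N-1$.
\end{enumerate}
\end{remark}

\subsection{Data generated by an unbranched chain}

The proof of Theorem~\ref{main} is complete. We now check that $F=(F_n^\pm)$ is also an inverse on the other side. Let $\Omega'\subset\CC^{2N-1}$ be the set of points $(\vect{A},\vect{\lambda})$ at which the algorithm never divides by zero and returns non-zero rates. It is Zariski open. By Theorem~\ref{main} it contains the parameters of every $\vect{k}\in\Omega$, so it is dense.

\begin{proposition}\label{converse}
If $(\vect{A},\vect{\lambda})\in\Omega'$, then $\vect{k}=F(\vect{A},\vect{\lambda})$ belongs to $\Omega$ and has phase-type parameters $(\vect{A},\vect{\lambda})$.
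\end{proposition}

\begin{proof}
Here $H_n$ and $W_n$ denote the functions computed by the algorithm, and $W_1$ is defined by the same formula as the other $W_n$. We have $H_N(0)=0$. Suppose that $H_{n+1}$ and $H_n$ vanish at $0$ to orders at least $m-1$ and $m$. Then \eqref{plus} makes $W_n$ vanish to order at least $m$. For $n\ge2$, \eqref{minus} then makes $H_{n-1}$ vanish to order at least $m+1$. By induction, $H_n(0)=0$ for all $n\le N$, and $W_1$ vanishes to order at least $N$.

Each $H_n$ is stored with $b_0=1$ and each $W_n$ with $b_0=0$. So $W_1$ solves the equation $\prod_i(\frac{d}{dt}-\lambda_i)W_1=0$ with zero initial data, and $W_1=0$. Together with \eqref{next}, this shows that the $H_n$ solve \eqref{backward} with $H_n(0)=\delta_{n,N+1}$. By uniqueness they are the functions of the chain with rates $\vect{k}$, whose survival function is therefore \eqref{survival}.

Finally, $H_1',\dots,H_N'$ vanish to different orders by Lemma~\ref{order}, so they are linearly independent. They are combinations of those $e^{\lambda_it}$ for which $A_i\ne0$. Hence the $\lambda_i$ are distinct and all $A_i$ are non-zero. If $P$ is the characteristic polynomial of $\vect{\tilde Q}$, then $P(\frac{d}{dt})S=0$ by \eqref{Smatrix}, so every $\lambda_i$ is a root of $P$.
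\end{proof}

Thus $F$ is a bijection from $\Omega'$, taken up to renumbering of the pairs $(A_i,\lambda_i)$, onto $\Omega$. In particular, a point of $\Omega'$ comes from a chain with positive rates exactly when the algorithm returns positive numbers.

\section{Illustrative example}\label{sec:example}

For any $N\ge2$, the first three rates returned are
$$
k_N^+=-S_1,\qquad
k_{N-1}^-=\frac{S_1^2-S_2}{S_1},\qquad
k_{N-1}^+=\frac{S_1S_3-S_2^2}{S_1(S_1^2-S_2)} .
$$
For $N=3$ we have $S_3=L_1S_2-L_2S_1+L_3$, where the $L_j$ are the elementary symmetric polynomials in the $\lambda_i$. These three rates then agree with $k_5$, $k_4$, $k_2$ for the model $M2$, found in \cite[Section 5.2]{RGS} by Thomas decomposition.

Table~\ref{tab} shows a complete run. Each step adds a factor $1-e^{-t}$, as Lemma~\ref{order} predicts.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{cccccc}
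\toprule
$n$ & $H_n$ & $H_n^{(m)}(0)$ & $k_n^+$ & $W_n$ & $k_{n-1}^-$\\
\midrule
$3$ & $\frac13(1-x)(3+2x+x^2)$ & $2$ & $2$ & $\frac13x(1-x^2)$ & $\frac13$\\
$2$ & $\frac13(1-x)^2(3+2x)$ & $\frac{10}3$ & $\frac53$ & $\frac13x(1-x)^2$ & $\frac15$\\
$1$ & $(1-x)^3$ & $6$ & $\frac95$ & $0$ & \\
\bottomrule
\end{tabular}
\caption{The algorithm for $S(t)=\frac13(e^{-t}+e^{-2t}+e^{-3t})$, written with $x=e^{-t}$.\label{tab}}
\end{table}

\section{Relation to the continued fraction method}\label{sec:compare}

Applied to this model, the classical argument has four stages.
\begin{enumerate}
\item Introduce the Laplace transform $\varphi_n(z)$ of the passage time from $n$ to $n+1$, and express $\varphi_N$ in terms of $\vect{A},\vect{\lambda}$.
\item Prove, with $k_0^-=0$, the non-linear recurrence
$$
\varphi_n=\frac{k_n^+}{z+k_n^++k_{n-1}^-(1-\varphi_{n-1})}.
$$
For positive rates this follows from the strong Markov property. For complex rates one uses determinants, Schur complements or quotients of solutions of a difference equation, as in \cite{Simon}.
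\item Determine the behaviour of $\varphi_n$ at infinity, and read off two rates.
\item Invert a rational function to obtain $\varphi_{n-1}$.
\end{enumerate}
The Euler--Viscovatov algorithm avoids the inversions by a further change of unknowns, to successive products that obey a linear recurrence \cite[Section 2]{Sokal}. Here the products $\varphi_n\cdots\varphi_N$ are the transforms of the $H_n'$, and their linear recurrence is the transform of \eqref{backward}.

The classical route thus leads from a linear equation to a non-linear one and, in its most efficient form, back again. Our proof stays with the linear equation. Lemmas~\ref{order} and~\ref{step} play the part of the third stage, and the other stages disappear.

\section{Conclusion and perspectives}

The unbranched chain is identifiable because its hidden states lie at different distances from the observed event. Their waiting time distributions vanish to different orders at $t=0$, and the backward equation then yields the rates one by one. This proves the theorem of \cite{RGS} on its whole domain and identifies the range of the direct problem.

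If two hidden states lie at the same distance from the event, their contributions have the same order and the argument stops. This is consistent with the conjecture in \cite[Section 4]{RGS} that the inverse problem has degree greater than one for all other models. We do not address that conjecture here.

\begin{thebibliography}{99}

\bibitem{BK} A.~M. Bruckstein, T.~Kailath. Inverse scattering for discrete transmission-line models. \emph{SIAM Review} 29 (1987), 359--389.

\bibitem{CS} F.~W. Crawford, M.~A. Suchard. Birth-death processes. arXiv:1301.1305.

\bibitem{Deng} Y.~Deng, S.~Peng, M.~Qian, J.~Feng. Identifying transition rates of ionic channels via observations at a single state. \emph{J. Phys. A} 36 (2003), 1195--1212.

\bibitem{Jackson} M.~B. Jackson. Inversion of Markov processes to determine rate constants from single-channel data. \emph{Biophys. J.} 73 (1997), 1382--1394.

\bibitem{KM} S.~Karlin, J.~L. McGregor. The differential equations of birth-and-death processes, and the Stieltjes moment problem. \emph{Trans. Amer. Math. Soc.} 85 (1957), 489--546.

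\bibitem{Lawley} S.~D. Lawley. Extreme first passage times for random walks on networks. arXiv:2008.04496.

\bibitem{LK} X.~Li, A.~B. Kolomeisky. Mechanisms and topology determination of complex chemical and biological network systems from first-passage theoretical approach. \emph{J. Chem. Phys.} 139 (2013), 144106.

\bibitem{MO} J.~A. Murphy, M.~R. O'Donohoe. Some properties of continued fractions with applications in Markov processes. \emph{J. Inst. Math. Appl.} 16 (1975), 57--71.

\bibitem{Neuts} M.~F. Neuts. Probability distributions of phase type. In \emph{Liber Amicorum Prof. Emeritus H. Florin}, University of Louvain, 1975, 173--206.

\bibitem{Pohjanpalo} H.~Pohjanpalo. System identifiability based on the power series expansion of the solution. \emph{Math. Biosci.} 41 (1978), 21--33.

\bibitem{RGS} O.~Radulescu, D.~Grigoriev, M.~Seiss, M.~Douaihy, M.~Lagha, E.~Bertrand. Identifying Markov chain models from time-to-event data: an algebraic approach. arXiv:2311.03593.

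\bibitem{Simon} B.~Simon. Fritz and me---perspectives in inverse spectral theory. arXiv:2308.10291.

\bibitem{Sokal} A.~D. Sokal. A simple algorithm for expanding a power series as a continued fraction. arXiv:2206.15434.

\bibitem{Stieltjes} T.~J. Stieltjes. Recherches sur les fractions continues. \emph{Ann. Fac. Sci. Toulouse} 8 (1894), J1--J122.

\bibitem{YY} K.~Yamato, K.~Yano. Reproduction of initial distributions from the first hitting time distribution for birth-and-death processes. arXiv:2203.12260.

\end{thebibliography}

\end{document}
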